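\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\proj}{proj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}
\title{\bf Cycles and Undecidability in Quadratic Extrapolation for Higher-order Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu, Zhou and Lv accelerated the power method for higher-order Markov chains by periodic quadratic extrapolation. They stated that, under the Li--Ng contraction condition, a subsequence of the iterates always converges to the stationary vector. We show that this is false, and that no smaller contraction constant repairs it once the order of the tensor, its dimension and the period are at least three: on an open set of tensors arbitrarily close to the uniform one, the run from the uniform vector is trapped in a periodic orbit. For periods of at least four, the method applied to a nearly uniform tensor of dimension $3d+2$ can reproduce exactly the power method of any transition probability tensor of dimension $d$ and the same order $m\ge3$. For these periods, its convergence is undecidable on nearly uniform third-order tensors of a certain fixed dimension. The results concern the method without safeguards, in exact arithmetic. A $3\times3\times3$ counterexample that can be checked by hand is included.
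\end{abstract}

\section{Introduction}

A higher-order Markov chain describes a random sequence whose next state depends on several earlier states. When there are $n$ states and the chain remembers $m-1$ of its steps, the transition probabilities form a tensor.

\begin{definition}
A real tensor $\PP=(p_{i_1\cdots i_m})$ of order $m$ and dimension $n$ is a transition probability tensor if each of its columns $\PP(:,i_2,\ldots,i_m)$ belongs to the set $\Delta_n$ of probability vectors.
\end{definition}

In the model of Li and Ng \cite{LiNg}, the stationary vector of the chain solves
\begin{equation}\label{model}
x=F(x):=\PP x^{m-1}=\sum_{i_2,\ldots,i_m}\PP(:,i_2,\ldots,i_m)\,x(i_2)\cdots x(i_m),\qquad x\in\Delta_n .
\end{equation}
Multilinear PageRank \cite{GLY} is the case $F(x)=\theta\hat\PP x^{m-1}+(1-\theta)v$, where $\hat\PP$ is a transition probability tensor, $v\in\Delta_n$ and $0<\theta<1$.

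Let $1-\delta_m$ be half the largest $\ell_1$ distance between two columns of $\PP$, and put $\eta_m=(m-1)(1-\delta_m)$. The Li--Ng condition is $\delta_m>\frac{m-2}{m-1}$, that is, $\eta_m<1$. It makes $F$ a contraction. Then (\ref{model}) has a unique solution $\bar x$, and the power method converges to it. Weaker sufficient conditions were found by Fasino and Tudisco \cite{FT}.

Several authors have applied vector extrapolation to this problem \cite{CRT,YZL,BT}. Yu, Zhou and Lv \cite{YZL} adapted the quadratic extrapolation of Kamvar {\it et al.} \cite{KHMG}. Their method, called QEHOPM, extrapolates once in every $L$ steps, with $L=4$, and it performed best in their experiments. Theorem 3 of \cite{YZL} asserts that, under the Li--Ng condition, the iterates from any initial vector have a subsequence converging to $\bar x$.

Quadratic extrapolation is closely related to minimal polynomial extrapolation \cite{Sidi08}, and it has long been known that the convergence of such methods on nonlinear maps is delicate \cite{SFS}. The local theorems of Jbilou and Sadok \cite{JS} and of Sidi \cite{Sidi20} assume that the differences of the iterates remain uniformly independent. For Anderson acceleration, Toth and Kelley \cite{TK} proved local convergence assuming bounded weights, and Mai and Johansson \cite{MJ} gave a one-dimensional contraction on which it cycles. The latter is the closest earlier example that we know. It treats another method on one particular map. It does not tell whether quadratic extrapolation is safe for the polynomial maps (\ref{model}), or whether a sufficiently strong contraction makes it safe.

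This paper answers both questions in the negative. Its contributions, in which $\eta_m$ can always be made arbitrarily small, are
\begin{itemize}
\item to construct, for all $m,n,L\ge3$, an open set of tensors on which QEHOPM is trapped when started at the uniform vector, and to show that some positive bound on $\eta_m$ guarantees convergence exactly when $m=2$ or $n=2$ (Theorems \ref{trap} and \ref{class});
\item to show, for $n\ge3$, that the trap can capture every start outside a small ball if $L\ge4$ and $m$ is large, and that failure also occurs with the projection step inactive if $L=4$ and $m\ge3$ (Theorems \ref{basin} and \ref{interior});
\item to embed any polynomial iteration on a simplex exactly into QEHOPM with $L\ge4$, using about three times as many states (Theorem \ref{universal});
\item to prove that convergence is undecidable for $L\ge4$, $m=3$ and a certain fixed $n$ (Theorem \ref{undecidable}).
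\end{itemize}

Section 2 recalls the methods. Section 3 develops the construction, and Section 4 proves the theorems. Section 5 gives a numerical counterexample, and Section 6 concludes.

We finish this section with some notation. The entries of a vector are $x(i)$, and subscripts number the iterates. The unit vectors are $e_i$, the all-ones vector is $e$, and $o=e/n$ is the uniform vector. We write $x_+=\max(x,0)$ and $\proj(x)=x_+/\|x_+\|_1$.

\begin{definition}
A transition probability tensor is $\varepsilon$-uniform if all its columns are within $\ell_1$ distance $\varepsilon$ of $o$.
\end{definition}

Such a tensor has $\eta_m\le(m-1)\varepsilon$. Throughout the paper $0<\varepsilon<1/(m-1)$, so that the Li--Ng condition holds. If $\varepsilon\le\theta/n$, all entries are at least $(1-\theta)/n$. Hence our nearly uniform examples include multilinear PageRank problems with $v=o$ and any prescribed damping parameter $\theta$.

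\section{The existing methods}

The higher-order power method (HOPM) of \cite{LiNg} is the iteration $x_k=F(x_{k-1})$. Its extrapolated version is as follows.

\noindent\rule{\textwidth}{1pt}
\underline{\textbf{Algorithm 1: QEHOPM with period $L\ge3$ \cite{YZL}}}\\
Choose $x_0\in\Delta_n$. For $k=1,2,\ldots$:\\
1. Compute $x_k=F(x_{k-1})$. If $L$ does not divide $k$, skip steps 2--4.\\
2. With $y_j=x_j-x_{k-3}$, compute $(\gamma_1,\gamma_2)^T=-(y_{k-2}\ \ y_{k-1})^{+}y_k$.\\
3. Set $\beta_0=\gamma_1+\gamma_2+1$, $\beta_1=\gamma_2+1$, $\beta_2=1$ and $\alpha_j=\beta_j/(\beta_0+\beta_1+\beta_2)$.\\
4. Set $\hat x=\alpha_0x_{k-2}+\alpha_1x_{k-1}+\alpha_2x_k$, and overwrite $x_k$ by $\proj(\hat x)$.\\
\noindent\rule{\textwidth}{1pt}

Here $(\cdot)^+$ is the pseudoinverse. As in the convergence theorem of \cite{YZL}, we study the infinite sequence, with no stopping test.

By the \emph{cycle} from $x_0$ we mean the vectors $x_j=F^j(x_0)$, $0\le j\le L$, followed by one extrapolation. Its outcome is denoted by $Q(x_0)=\proj(\hat x)$.

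\medskip\noindent\textbf{Remark 1}. Put $u_j=x_{L-2+j}-x_{L-3+j}$ for $j=0,1,2$. Steps 2 and 3 choose $\beta_0,\beta_1$ to minimize
\begin{equation}\label{LS}
\|\beta_0u_0+\beta_1u_1+u_2\|_2 .
\end{equation}
We call the cycle \emph{regular} if $u_0,u_1$ are linearly independent and $\beta_0+\beta_1+1\ne0$. Near a regular cycle, $\hat x$ is a smooth function of $x_{L-3}$ and $\PP$, hence of $x_0$ and $\PP$.

\medskip\noindent\textbf{Remark 2}. The proof of \cite[Theorem 3]{YZL} uses the triangle inequality with the weights $\alpha_j$ in place of $|\alpha_j|$. The weights sum to one, but they can have either sign and can be arbitrarily large. The constructions below exploit this.

\section{Constructing nearly uniform tensors}

We first describe which polynomial maps come from transition probability tensors. We then give a planar map that contracts strongly and still misleads the extrapolation.

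\subsection{From polynomial maps to tensors}

\begin{lemma}\label{tensor}
Let $b\in\Delta_n$ and $H(x)=b+\sum_\mu\mu(x)w_\mu$, where $\mu$ runs over the monomials of degree at most $m-1$ and $e^Tw_\mu=0$. Suppose that $\rho=\sum_\mu\|w_\mu\|_1\le\min_ib(i)$. Then there is a transition probability tensor of order $m$, with all columns within $\ell_1$ distance $\rho$ of $b$, such that $\PP x^{m-1}=H(x)$ on $\Delta_n$.
\end{lemma}

\begin{proof}
Start with all columns equal to $b$. For each monomial $\mu=x(j_1)\cdots x(j_k)$, add $w_\mu$ to the columns with $(i_2,\ldots,i_{k+1})=(j_1,\ldots,j_k)$. This adds $\mu(x)(e^Tx)^{m-1-k}w_\mu$ to $\PP x^{m-1}$. Each column keeps its sum and moves by at most $\rho$ in total, so it stays nonnegative.
\end{proof}

\subsection{Extrapolation in a plane}

If one of two coordinates evolves linearly, quadratic extrapolation reduces to Aitken's formula.

\begin{lemma}\label{aitken}
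Let $\Phi:\R^2\to\R^n$ be affine and injective, and let $0<a<1$. Suppose that $x_{L-3+j}=\Phi(a^jT,W_j)$ for $j=0,\ldots,3$, where $T\ne0$. Put $R_j=W_{j+1}-aW_j$. If $R_1\neq R_0$ and $R_2-2R_1+R_0\ne0$, then the cycle is regular and
\[
\hat x=\Phi(0,\hat W),\qquad \hat W=\frac{R_0R_2-R_1^2}{(1-a)(R_2-2R_1+R_0)} .
\]
\end{lemma}

\begin{proof}
In the coordinates of the plane, $u_0$ has a nonzero first entry, and
\[
u_1-au_0=(0,R_1-R_0),\qquad u_2-au_1=(0,R_2-R_1).
\]
So $u_0,u_1$ are independent. With $c=(R_2-R_1)/(R_1-R_0)\ne1$, the choice $\beta_0=ac$, $\beta_1=-a-c$ makes (\ref{LS}) zero. It is therefore the unique minimizer, and $\beta_0+\beta_1+1=(1-a)(1-c)\ne0$. The first coordinate of $\hat x$ vanishes because $\beta_0+\beta_1a+a^2=0$. The second is $(R_2-cR_1)/((1-a)(1-c))$, which equals $\hat W$.
\end{proof}

\noindent\textbf{Remark 3}. The residual (\ref{LS}) is zero in this lemma. The same $\hat x$ is therefore obtained with any other norm in (\ref{LS}), or with the normalization $\sum\beta_j=1$ of reduced rank extrapolation.

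\medskip
For $0<a<1$ and a given period $L\ge3$, define
\begin{gather}
f(T,W)=\bigl(aT,\ -aW+a^2(1+a)T^2\bigr),\label{fdef}\\
h(t)=at^2+\omega(t),\qquad \omega(t)=\frac{(1-a)^3(-a)^{L-2}t^2}{2(1+a^{2L-2}t^2)} .\notag
\end{gather}
Note that $|h(t)|\le\frac32at^2$. Every orbit of $f$ tends to $(0,0)$. The next lemma shows that extrapolation sends the orbits starting on the graph of $h$ to $(0,1)$, however small $a$ is.

\begin{lemma}\label{planar}
Let $\Phi$ be affine and injective, and let $t\ne0$. If $x_j=\Phi(f^j(t,h(t)))$ for $L-3\le j\le L$, then the cycle is regular and $\hat x=\Phi(0,1)$.
\end{lemma}

\begin{proof}
By induction, $f^j(t,h(t))=(a^jt,\ a^{2j+1}t^2+(-a)^j\omega(t))$. Put $\sigma=a^{2L-4}t^2>0$. In the notation of Lemma \ref{aitken},
\[
R_j=A(-a)^j+Ba^{2j},\qquad A=\frac{(1-a)^3\sigma}{1+a^2\sigma},\qquad B=-(1-a)\sigma .
\]
Since $A<(1-a)^2\sigma$, we have $R_1-R_0=-(1+a)(A+(1-a)B)>0$. Moreover,
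\begin{align*}
R_2-2R_1+R_0&=(1+a)^2\bigl(A+(1-a)^2B\bigr)=-\frac{a^2(1+a)^2(1-a)^3\sigma^2}{1+a^2\sigma},\\
R_0R_2-R_1^2&=a^2(1+a)^2AB=-\frac{a^2(1+a)^2(1-a)^4\sigma^2}{1+a^2\sigma}.
\end{align*}
Lemma \ref{aitken} now gives $\hat W=1$.
\end{proof}

\section{Convergence analysis for QEHOPM}

We use two estimates. The first is due to Li and Ng \cite{LiNg}; see also \cite[Lemma 2]{LLV}. The second is the argument of \cite{YZL} with the absolute values restored.

\begin{lemma}\label{lip}
For every transition probability tensor and all $x,y\in\Delta_n$, we have $\|F(x)-F(y)\|_1\le\eta_m\|x-y\|_1$.
\end{lemma}

\begin{lemma}\label{weights}
If $\eta_m<1$ and $Q(x_0)$ is defined, then
\[
\|Q(x_0)-\bar x\|_1\le\eta_m^{L-2}\bigl(|\alpha_0|+\eta_m|\alpha_1|+\eta_m^2|\alpha_2|\bigr)\|x_0-\bar x\|_1 .
\]
\end{lemma}

\begin{proof}
Lemma \ref{lip} gives this bound for $\|\hat x-\bar x\|_1$. Let $\nu=\|\hat x_+\|_1-1\geq0$. Then $\|\hat x_+-\bar x\|_1=\|\hat x-\bar x\|_1-\nu$ and $\|\proj(\hat x)-\hat x_+\|_1=\nu$. So the projection does not increase the error.
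\end{proof}

\subsection{Trapping orbits}

\begin{theorem}\label{trap}
Let $m,n,L\ge3$. For every $\varepsilon$ there is an $\varepsilon$-uniform tensor of order $m$ and dimension $n$ with $Q(o)=Q(e_1)=e_1$. The run from $o$ is eventually periodic and satisfies
\begin{equation}\label{floor}
\liminf_{k\to\infty}\|x_k-\bar x\|_1\ge(c_n\varepsilon)^{L-1},
\end{equation}
where $c_n>0$ depends only on $n$. For all transition probability tensors sufficiently close to this one, and all $x_0\in\Delta_n$ sufficiently close to $o$ or to $e_1$, we still have $x_L=x_{2L}=\cdots=e_1$, and no subsequence converges to the solution.
\end{theorem}

\begin{proof}
Let $z=(n,-1,\ldots,-1,-2)^T$, so that $e^Tz=0$. Consider the linear forms
\[
S(x)=e^Tx-2n\,x(n-1)+n\,x(n),\qquad D(x)=x(n-1)-x(n).
\]
At $o,e_1,z$, the form $S$ takes the values $0,1,0$, and $D$ takes the values $0,0,1$. For small $a>0$ put
\[
\kappa=h(1+a)-h(a),\qquad p=e_1-o-\kappa z,\qquad \bar x=o-ap-h(a)z,
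\]
and $\Phi(T,W)=\bar x+Tp+Wz$. The affine functions
\[
T(x)=a+S(x),\qquad W(x)=h(a)+\kappa S(x)+D(x)
\]
form a left inverse of $\Phi$, and
\begin{equation}\label{ongraph}
o=\Phi(a,h(a)),\qquad e_1=\Phi(1+a,h(1+a)).
\end{equation}

Define $F(x)=\Phi(f(T(x),W(x)))$. Then $F-o$ is a quadratic polynomial. Its coefficient vectors have sum zero and are $O(a)$, with a constant that depends only on $n$. By Lemma \ref{tensor}, $F$ is the map of an $\varepsilon$-uniform tensor of order $m$ if $a=c_n'\varepsilon$ and $c_n'>0$ is small enough. For such $a$, the vector $\bar x=\Phi(0,0)$ lies in $\Delta_n$ and is fixed by $F$, so it is the solution.

By (\ref{ongraph}) and Lemma \ref{planar}, the cycles from $o$ and from $e_1$ are regular, and both give $\hat x=\bar x+z$. All entries of this vector except the first are strictly negative. Hence $Q(o)=Q(e_1)=e_1$.

On the periodic orbit, $T$ takes the values $(1+a)a^j$ with $0\le j<L$. Since $|T(x)|=|S(x-\bar x)|\le2n\|x-\bar x\|_1$, we obtain (\ref{floor}) with $c_n=c'_n/(2n)$.

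By Remark 1, the strict signs of $\hat x$ survive small changes of $\PP$ and $x_0$. The solution and the $L$ points of the periodic orbit depend continuously on $\PP$, so they remain apart.
\end{proof}

The exponent in (\ref{floor}) is optimal. Indeed, every run that is defined satisfies $\|x_{iL-1}-\bar x\|_1\le2\eta_m^{L-1}$ for $i\ge1$, by Lemma \ref{lip}. Thus, for fixed $m,n,L\ge3$, the worst-case limiting accuracy of QEHOPM has the same order as the guarantee for $L-1$ plain power steps from an arbitrary vector.

The next theorem shows that the size $3\times3\times3$ is minimal.

\begin{theorem}\label{class}
Let $m,n\ge2$ and $L\ge3$. The following are equivalent.
\begin{itemize}
\item[(i)] There is $\eta^*>0$ such that, for every transition probability tensor of order $m$ and dimension $n$ with $\eta_m\le\eta^*$, QEHOPM is defined and converges to $\bar x$ from every $x_0\in\Delta_n$.
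\item[(ii)] $m=2$ or $n=2$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{trap} shows that (i) implies (ii). Assume (ii), and consider any cycle. There are three cases.

If $u_0=0$, then all $y_j$ in step 2 vanish, and $(\beta_0,\beta_1,\beta_2)=(1,1,1)$.

Suppose that $u_0\ne0$ and $u_1=\lambda u_0$. Then $u_2=\mu u_0$ for some $\mu$, because either $F$ is linear or the zero-sum vectors form a line. By Lemma \ref{lip}, $|\lambda|\le\eta_m$ and $|\mu|\le\eta_m^2$. Step 2 gives
\[
(\gamma_1,\gamma_2)=-\frac{1+\lambda+\mu}{1+(1+\lambda)^2}\,(1,\ 1+\lambda),
\]
so $(\beta_0,\beta_1,\beta_2)=(0,\frac12,1)+O(\eta_m)$.

Suppose that $u_0,u_1$ are independent. Then $n>2$, so $\PP$ is a matrix, and $\|\PP u\|_2\le\sqrt n\,\eta_m\|u\|_2$ for every zero-sum $u$. The orthogonal compression of $\PP$ to the span of $u_0,u_1$ maps $u_0$ to $u_1$ and $u_1$ to $-\beta_0u_0-\beta_1u_1$. Its trace is $-\beta_1$ and its determinant is $\beta_0$. Hence $|\beta_1|\le2\sqrt n\,\eta_m$ and $|\beta_0|\le n\eta_m^2$.

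In all three cases the weights are defined and $\sum|\alpha_j|\le2$, provided that $\eta_m$ is below a positive bound depending only on $n$. If also $\eta_m\le\frac14$, Lemma \ref{weights} shows that every cycle at least halves the error.
\end{proof}

\subsection{The initial vector and the projection}

Theorem \ref{trap} provides only a small set of trapped initial vectors, and its orbit uses the projection. We remove each of these features in turn.

\begin{theorem}\label{basin}
Fix $n\ge3$ and $L\ge4$. For every sufficiently large $m$ there is an $O(m^{-2})$-uniform tensor of order $m$ and dimension $n$, so that $\eta_m=O(1/m)$, with the following property. For every $x_0\in\Delta_n$ with $\|x_0-o\|_1\ge m^{-1/3}$, we have $x_L=x_{2L}=\cdots=e_1$, and no subsequence converges to the solution.
\end{theorem}

\begin{proof}
Let $\PP$, $F$ and $\Phi$ be the third-order construction in the proof of Theorem \ref{trap}, with $a=m^{-2}$. Define a tensor of order $m$ as follows. Its column $(i_2,\ldots,i_m)$ is $\PP(:,i_2,i_3)$ if the empirical distribution of $i_4,\ldots,i_m$ is within $\ell_1$ distance $\frac12m^{-1/3}$ of $o$. Otherwise the column is $F(e_1)$. This tensor is $O(a)$-uniform, and its map is
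\[
\tilde F(x)=\chi(x)F(x)+(1-\chi(x))F(e_1),
\]
where $\chi(x)$ is the probability of the above event for $m-3$ independent samples from $x$.

Call a quantity negligible if it is $O(m^{-K})$ for every $K$, uniformly in the vectors concerned. By Hoeffding's inequality, the empirical distribution is within $\frac14m^{-1/3}$ of $x$, except with probability at most
\[
2n\exp\bigl(-(m-3)m^{-2/3}/(8n^2)\bigr),
\]
which is negligible. So $\chi(x)$ is negligible if $\|x-o\|_1\ge m^{-1/3}$, and $1-\chi(x)$ is negligible if $\|x-o\|_1\le\frac14m^{-1/3}$. All values of $\tilde F$ satisfy the latter inequality, and $F$ is a contraction. It follows by induction that, for $x_0$ as in the statement,
\begin{equation}\label{shadow}
\tilde F^j(x_0)-F^j(e_1)\quad\text{is negligible for }1\le j\le L.
\end{equation}

Since $L\ge4$, the four vectors used by the extrapolation are among these, and they lie in the plane of $\Phi$. In its coordinates put
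\[
d_0=\det(u_1,u_2),\qquad d_1=\det(u_2,u_0),\qquad d_2=\det(u_0,u_1).
\]
Then $\sum d_ju_j=0$. If $d_2$ and $d_0+d_1+d_2$ are nonzero, the cycle is regular and $\alpha_j=d_j/(d_0+d_1+d_2)$.

For the orbit $F^j(e_1)$, these two quantities are nonzero rational functions of $a$, by Lemma \ref{planar}. So their absolute values exceed a fixed power of $a$ when $a$ is small. By (\ref{shadow}), the cycle of $\tilde F$ from $x_0$ is therefore regular, and $\hat x-\Phi(0,1)$ is negligible. As $\Phi(0,1)=o+z+O(a)$, we get $\proj(\hat x)=e_1$.

This applies in particular to $x_0=e_1$, so the run becomes periodic. By (\ref{shadow}), $\tilde F$ changes the coordinate $T$ at each point of the periodic orbit by at least $a^{L-1}/2$. Hence none of these points is the solution.
\end{proof}

\begin{theorem}\label{interior}
Let $m,n\ge3$ and $L=4$, and let $x^*\in\Delta_n$ be any positive vector. For every $\varepsilon$ there are an $\varepsilon$-uniform tensor of order $m$ with $\bar x\ne x^*$ and a constant $C$ such that, for all $x_0\in\Delta_n$ sufficiently close to $x^*$, the vector $\hat x$ is positive and
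\[
\|Q(x_0)-x^*\|_1\le C\|x_0-x^*\|_1^2 .
\]
For such $x_0$, the extrapolated vectors converge quadratically to $x^*$, and no subsequence of the run converges to $\bar x$.
\end{theorem}

\begin{proof}
Choose a positive $b\in\Delta_n$ with $b\ne x^*$ and $\|b-o\|_1<\varepsilon/2$. Choose a zero-sum vector $p$ independent of $b-x^*$. Let $\Phi(T,W)=x^*+Tp+W(b-x^*)$, and let $\Psi$ be an affine left inverse of $\Phi$.

For $0<a<c\le1$ put $\xi_j=(a^j,c^j)$. Let $I:\R\to\R^2$ be the polynomial of degree at most two with
\[
I\bigl((a/c)^j\bigr)=c^{-2j}(\xi_{j+1}-\xi_1),\qquad j=1,2,3 .
\]
The map $g(T,W)=\xi_1+W^2I(T/W)$ is a constant plus a homogeneous quadratic polynomial. It sends $(0,0)\mapsto\xi_1\mapsto\xi_2\mapsto\xi_3\mapsto\xi_4$, and its derivative at $(0,0)$ is zero.

The coefficients of $g$ are continuous in $c$. For $c=1$ we have $I(t)=(at-a,0)$, so
\[
g(T,W)=(a+aTW-aW^2,\ 1).
\]
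Take $a$ small, and then $c<1$ close to $1$. The coefficients of $g$ are then as close as we wish to those of the constant map $(0,1)$. Since $\Phi(0,1)=b$, Lemma \ref{tensor} shows that $F=\Phi\circ g\circ\Psi$ is the map of an $\varepsilon$-uniform tensor.

Apply Lemma \ref{aitken} to the cycle from $x^*$. Here $R_j=(c-a)c^{j+1}$, so the cycle is regular and $\hat x=\Phi(0,0)=x^*$. For $x_0$ near $x^*$, the vector $\hat x$ is positive and is a smooth function of $x_1=F(x_0)$. Since $F(x_0)-F(x^*)=O(\|x_0-x^*\|_1^2)$, the estimate follows. The limit points of the run are $x^*,\Phi(\xi_1),\Phi(\xi_2),\Phi(\xi_3)$, and none of them is fixed by $F$.
\end{proof}

\subsection{Universality}

We now let the coordinates in (\ref{fdef}) be vectors. The power steps shrink the information stored in them, and the extrapolation restores it exactly. For $y\in\Delta_d$ and $n>d$, write $\iota(y)=(y,0,\ldots,0)\in\Delta_n$.

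\begin{theorem}\label{universal}
Let $m\ge3$, $L\ge4$, $d\ge1$ and $n=3d+2$. Let $\mathcal G$ be any real tensor of order $m$ and dimension $d$, put $G(y)=\mathcal Gy^{m-1}$, and let $y^*\in\Delta_d$. For every $\varepsilon$ there are an $\varepsilon$-uniform tensor $\PP$ of order $m$ and dimension $n$ and a number $c>0$ such that:
\begin{itemize}
\item[(a)] $Q(o)=\iota(y^*)$;
\item[(b)] $Q(\iota(y))=\iota(\proj G(y))$ for every $y\in\Delta_d$ with $e^TG(y)=1$;
\item[(c)] in all the cycles of (a) and (b), $\|x_j-\bar x\|_1\ge c$ for $0\le j<L$;
\item[(d)] $F(\iota(y))=\bar x$ for every $y\in\Delta_d$ with $G(y)=0$;
\item[(e)] if $e^TG=1$ on $\Delta_d$, then $Q$ maps a neighbourhood in $\Delta_n$ of the face $\iota(\Delta_d)$ into this face.
\end{itemize}
If $\mathcal G$, $y^*$ and $\varepsilon$ are rational, a rational $\PP$ can be computed from them.
\end{theorem}

\begin{proof}
Let $B\ge1$ bound the absolute values of the entries of $\mathcal G$. It also bounds the entries of $y^*$, and those of $G$ on $\Delta_d$. Choose $0<\tau\le\varepsilon/4$ with
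\begin{equation}\label{tau}
\tau B<\frac{1-\tau}{2d+2}.
\end{equation}
Let $v$ be the uniform distribution on the last $2d+2$ states. For $1\le i\le d$ put
\[
\bar x=(1-\tau)o+\tau e_n,\qquad p_i=e_{2d+i},\qquad z_i=2e_i-(1-\tau)v-\tau e_{d+i}.
\]
The $3d+2$ vectors $\bar x,o,e_i,p_i,z_i$ all have sum one. Their span contains, in turn, $v$, the vectors $e_{d+i}$, $e_n$ and $e_{3d+1}$. So they form a basis of $\R^n$. Hence every $x$ with $e^Tx=1$ has unique coordinates $(s,r,\xi,\zeta)\in\R\times(\R^d)^3$ with
\[
x=\bar x+s(o-\bar x)+\sum_{i=1}^d\bigl[r(i)(e_i-\bar x)+\xi(i)(p_i-\bar x)+\zeta(i)(z_i-\bar x)\bigr].
\]
The coordinates of $o$ are $(1,0,0,0)$, and those of $\iota(y)$ are $(0,y,0,0)$.

For small $a>0$ write $f(1,h(1))=(a,w)$, so that $w=O(a^2)$. With $g=sy^*+G(r)$, define $F$ in coordinates by
\begin{equation}\label{big}
(s,r,\xi,\zeta)\ \longmapsto\ \bigl(0,\ 0,\ a\xi+ag,\ -a\zeta+a^2(1+a)(e^T\xi)\xi+wg\bigr).
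\end{equation}
The basis does not depend on $a$. So $F-\bar x$ is a polynomial of degree at most $m-1$ whose coefficient vectors have sum zero and are $O(a)$. Also $\bar x$ is positive and $\|\bar x-o\|_1\le\varepsilon/2$. By Lemma \ref{tensor}, $F$ is the map of an $\varepsilon$-uniform tensor when $a$ is small. Formula (\ref{big}) shows that $\bar x$ is its solution and that (d) holds.

Now let $x_0=o$ and $g=y^*$, or let $x_0=\iota(y)$ and $g=G(y)$ with $e^Tg=1$. Let $\Phi(T,W)$ be the point with coordinates $(0,0,Tg,Wg)$. This map is affine and injective. Since $G(0)=0$ and $e^Tg=1$, formula (\ref{big}) gives
\[
F\circ\Phi=\Phi\circ f,\qquad x_1=\Phi(f(1,h(1))).
\]
Thus $x_j=\Phi(f^j(1,h(1)))$ for $1\le j\le L$. As $L-3\ge1$, Lemma \ref{planar} applies. The cycle is regular, and
\[
\hat x=\Phi(0,1)=\sum_{i=1}^dg(i)z_i .
\]
The first $d$ entries of this vector form $2g$. The others are strictly negative by (\ref{tau}). This proves (a) and (b).

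The function $s+e^Tr+e^T\xi$ is affine in $x$ and vanishes at $\bar x$. It equals $a^j$ at $x_j$, which proves (c). Regularity and the strict signs persist near each $\iota(y)$, which proves (e). For rational data, suitable rational $\tau$ and $a$ are found by repeated halving, and all other operations are rational.
\end{proof}

If $\mathcal G$ is a transition probability tensor, then $\proj G=G$ on $\Delta_d$. In that case one cycle of QEHOPM for the nearly uniform tensor $\PP$ is exactly one step of HOPM for $\mathcal G$, which is subject to no contraction condition.

More generally, every polynomial map of $\Delta_d$ into itself can be written as $G$, after homogenizing with powers of $e^Ty$. For example, $G(y)=(4y(1)y(2),\ (y(1)-y(2))^2)$ gives a third-order tensor on eight states for which the extrapolated vectors follow the chaotic logistic map $t\mapsto4t(1-t)$.

\subsection{Undecidability}

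When $G$ has negative entries, the projection in Theorem \ref{universal}(b) can test a counter for zero. Simulating machines by piecewise linear maps is a standard idea \cite{SS,BBKPT}. We give the encoding that fits our normalization.

A two-counter machine has counters $c_1,c_2\in\{0,1,\ldots\}$, instructions $1,\ldots,N$ and a halting label $0$. Instruction $j$ refers to one counter $c_{\kappa(j)}$ and has one of two forms:
\begin{itemize}
\item add one to the counter and go to $j'$;
\item if the counter is zero, go to $j''$; otherwise subtract one and go to $j'$.
\end{itemize}
By Minsky's theorem \cite{Minsky}, there is a fixed machine for which it is undecidable whether the computation from instruction $1$ with counters $(k,0)$ halts. By appending two loops, we may assume that it halts only with both counters zero.

\begin{theorem}\label{undecidable}
There is an integer $n$ such that, for every $L\ge4$ and every rational $0<\varepsilon<\frac12$, the following problem is undecidable: given a rational $\varepsilon$-uniform tensor of order three and dimension $n$, decide whether QEHOPM from $x_0=o$ converges to $\bar x$. This remains true under the promise that the run is defined, and either equals $\bar x$ from some step on or stays at a positive distance from $\bar x$.
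\end{theorem}

\begin{proof}
Take the machine above. Encode a configuration by the nonnegative vector
\[
v=\bigl(A_0,\ldots,A_N,\ B_1,\ldots,B_N,\ (N+1)c_1,\ (N+1)c_2\bigr).
\]
Here $A_j$ is $1$ for the current label and $0$ otherwise, and $B_j=(A_j-c_{\kappa(j)})_+$. Thus $B_j=1$ exactly when instruction $j$ is current and its counter is zero.

The next values $A'$ and $c'$ are linear functions of $v$. To compute them, start from $A'=0$ and $c'=c$. For each instruction $j$ of the first form, add $A_j$ to $A'_{j'}$ and to $c'_{\kappa(j)}$. For each instruction $j$ of the second form, add $B_j$ to $A'_{j''}$, add $A_j-B_j$ to $A'_{j'}$, and subtract $A_j-B_j$ from $c'_{\kappa(j)}$. Define the rational matrix $M$ by
\[
Mv=\bigl(A',\ (A'_j-c'_{\kappa(j)})_{j=1}^N,\ (N+1)c'\bigr).
\]
At the halting configuration, $Mv=0$. At a configuration with $A_0=0$, the vector $(Mv)_+$ is the code $v'$ of the next configuration, and
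\begin{equation}\label{sums}
e^TMv\ge1+c_1'+c_2',\qquad e^Tv\le2+(N+1)(c_1+c_2)\le(N+3)(1+c_1'+c_2').
\end{equation}

Add one coordinate, so that $d=2N+4$, and define the linear map
\[
K(v,s)=\bigl((N+3)Mv,\ \ e^Tv-A_0-(N+3)e^TMv\bigr).
\]
Let $G(y)=(e^Ty)Ky$, which is homogeneous of degree two. Consider $y=(v,0)/e^Tv\in\Delta_d$. If $A_0=0$, then $e^TG(y)=1$, and the last entry of $G(y)$ is nonpositive by (\ref{sums}). Hence $\proj G(y)=(v',0)/e^Tv'$. At the halting configuration, $G(y)=0$.

Apply Theorem \ref{universal} with $m=3$, taking for $y^*$ the normalized code of the initial configuration with counters $(k,0)$. The dimension $n=6N+14$ does not depend on $k$. By (a) and (b), the vectors $x_L,x_{2L},\ldots$ encode the computation. If it halts, then by (d) the next iterate is $\bar x$, and so are all later ones. If it does not halt, then by (c) every iterate is at distance at least $c$ from $\bar x$. The tensor is computable from $k$, so deciding convergence would decide halting.
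\end{proof}

\section{A numerical example}

We give a counterexample with the settings of the experiments in \cite{YZL}: period $L=4$, initial vector $o$, and termination when two consecutive iterates differ by less than $10^{-10}$. It uses the mechanism of Theorem \ref{trap} with more convenient constants.

Let $m=n=3$, $r=4.07734$ and $z=(8,-1,-7)^T$. Define
\[
\PP(:,:,k)=\frac1{3000}\bigl(M_k-r\,ze^T\bigr),\qquad
M_1=\begin{pmatrix}2192&1248&1984\\401&1044&352\\407&708&664\end{pmatrix},
\]
\[
M_2=\begin{pmatrix}2248&912&2096\\394&1086&338\\358&1002&566\end{pmatrix},\qquad
M_3=\begin{pmatrix}2184&1296&1968\\402&1038&354\\414&666&678\end{pmatrix}.
\]
All entries of $\PP$ are positive, and all columns sum to one. On $\Delta_3$, half the $\ell_1$ distance equals the $\ell_\infty$ distance. So $1-\delta_3=(2248-912)/3000<\frac12$, and the Li--Ng condition holds.

Use the coordinates $T(x)=x(1)-6x(2)+2x(3)$ and $W(x)=500(x(3)-x(2))$. Their inverse is
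\[
\Phi(T,W)=\frac16\Bigl[(4,1,1)^T+T\,(2,-1,-1)^T-\frac W{500}\,z\Bigr].
\]
The column $\PP(:,j,k)$ equals $\Phi\bigl(T(e_j)/5,\ W(e_j)/10+T(e_j)T(e_k)+r\bigr)$. Hence $F$ acts by
\[
(T,W)\longmapsto(T/5,\ W/10+T^2+r).
\]
The vectors $e_1$ and $o$ have coordinates $(1,0)$ and $(-1,0)$. Table 1 lists the cycles from both.

\begin{table}[ht]
\centering
\caption{The cycles from $e_1$ (upper sign) and $o$ (lower sign). All values are exact.}
\begin{tabular}{c|ccccc}
\hline
$j$&0&1&2&3&4\\
\hline
$T(x_j)$&$\pm1$&$\pm0.2$&$\pm0.04$&$\pm0.008$&$\pm0.0016$\\
$W(x_j)$&0&5.07734&4.625074&4.5414474&4.53154874\\
\hline
\end{tabular}
\end{table}

In Lemma \ref{aitken} we have $a=1/5$ and
\[
R_0=3.609606,\qquad R_1=3.6164326,\qquad R_2=3.62325926 .
\]
Thus $R_1-R_0=0.0068266$ and $R_2-2R_1+R_0=6\cdot10^{-8}$. Therefore
\[
\hat W=\frac54\Bigl(R_0-\frac{(R_1-R_0)^2}{R_2-2R_1+R_0}\Bigr)\approx-966.37,\qquad
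\hat x\approx(3.244,\ -0.155,\ -2.088)^T .
\]
In both cases $\proj(\hat x)=e_1$, so the run from $o$ returns to $e_1$ at every fourth step. The solution has $T=0$, while $|T(x_k)|\ge0.008$ for all $k$. Consecutive iterates differ in $T$ by at least $0.0064$, hence by more than $9\cdot10^{-4}$ in both the $\ell_1$ and the $\ell_2$ norm. The termination test is never met. By Lemma \ref{lip}, HOPM converges for this tensor from every initial vector.

\section{Conclusion}

The convergence theorem for QEHOPM in \cite{YZL} does not hold, and a smaller contraction constant restores it only when $m=2$ or $n=2$. For periods $L\ge4$ and enough states, extrapolation can undo an arbitrarily strong contraction and reproduce any polynomial iteration on a simplex. Its convergence is then undecidable already for third-order tensors.

These are worst-case results in exact arithmetic. They do not say that failure is frequent, and they do not conflict with the experiments in \cite{YZL}. They show that a general guarantee needs a safeguard or a hypothesis of another kind. Lemma \ref{weights} supplies a simple safeguard: under the Li--Ng condition, the method converges from every start if the extrapolation is skipped whenever the factor in that lemma is undefined or exceeds a fixed number below one.

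\end{document}
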